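# A Short Proof of the (1/3)rd Rule for the Average Convergence of the FastICA Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** FastICA is a standard fixed-point method for separating mixtures of independent sources. Douglas, Yuan and Oja analyzed its single-unit, kurtosis-based form for noiseless $m$-source mixtures, infinite data and a uniformly distributed initial direction. They showed that the average inter-channel interference (ICI) after $t$ iterations is $g_m3^{-t}+o(3^{-t})$. We give a short proof of this theorem, in which a substitution in one variable turns $3^t$ times the average ICI into a sum of averages of a bounded continuous function. For nonzero kurtoses, the same identity bounds the remainder by $\frac m4(1+\ln K)9^{-t}$, where $K$ is the largest ratio of two kurtosis magnitudes, and expresses $g_m$ through one-dimensional integrals.

## 1 Introduction

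The FastICA algorithm of Hyvärinen and Oja [1] extracts a non-Gaussian source from a linear mixture of $m$ independent sources. This paper concerns the single-unit algorithm with kurtosis contrast, without noise and with infinite data. In source coordinates, its state is a unit vector $\mathbf c_t=[c_{1,t}\cdots c_{m,t}]^T$ that obeys

$$c_{i,t+1}=\frac{\kappa_i c_{i,t}^3}{\sqrt{\sum_{j}\kappa_j^2c_{j,t}^6}},\tag{1}$$

where the source kurtoses $\kappa_1,\dots,\kappa_m$ are not all zero. The distance from separation is measured by the *inter-channel interference*

$$ICI_t^{(m)}=\frac{\sum_{i}c_{i,t}^2}{\max_i c_{i,t}^2}-1.\tag{2}$$

Almost every trajectory converges cubically, up to sign, but the average over a random start decays much more slowly. Douglas [2] observed the "(1/3)rd Rule"

$$E\{ICI_{t}^{(m)}\}\approx\tfrac13\,E\{ICI_{t-1}^{(m)}\},\tag{3}$$

and later established it for two sources [3, 4]. Douglas, Yuan and Oja [5, Theorem 1] obtained its asymptotic form for every $m$, with $\mathbf c_0$ uniform on the sphere. Theirs is the only earlier proof for general $m$ that we know. It divides the space according to the extracted source, passes to ratio coordinates, and evaluates a radial Gaussian integral separately for odd and even $m$. It then approximates an $(m-1)$-fold integral whose domain varies with $t$. A bound on the approximation error, of order $9^{-t}$, is stated there without its derivation.

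In this paper, we replace these steps by an exact identity. For each source, we compute the interference it contributes when it is *not* extracted, holding the other initial coordinates fixed. Those coordinates enter only through one number, a weighted maximum, so the calculation is one-dimensional for every $m$. The theorem then follows from bounded convergence. The whole proof, including the remainder bound, is in the Appendix.

The ingredients are classical. The closed-form solution of (1) goes back to [1]. The Gaussian representation of $\mathbf c_0$ is used in [5], as is the concentration of a high power near the endpoint of an integral. Our substitution is a form of Laplace's method at an endpoint. Conditioning on all coordinates but one and comparing that one with the maximum of the rest is familiar from conditional Monte Carlo methods [6].

## 2 Average Behavior for a Two-Source Mixture

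We first fix notation and illustrate the substitution for $m=2$. Unless stated otherwise, the kurtoses are nonzero. Put

$$k_i=|\kappa_i|,\qquad p=2\cdot3^t,\qquad f(x)=\sqrt{2/\pi}\,e^{-x^2/2},\qquad h(x)=xf(x)\quad(x>0).\tag{4}$$

Let $X_1,\dots,X_m$ be the absolute values of the coordinates of a standard Gaussian vector. They are independent with density $f$, and we take $\mathbf c_0$ to be the direction of that vector.

For $m=2$, iterating (1) gives $c_{1,t}^2/c_{2,t}^2=(X_1/(bX_2))^p$ with $b=(k_2/k_1)^{1/2-1/p}$. Source 1 is the interferer when $X_1<bX_2$. Taking its interference $v=(x/(bX_2))^p$ as the variable of integration, we find that its mean contribution is

$$E\int_0^{bX_2}\Big(\frac{x}{bX_2}\Big)^pf(x)\,dx=\frac1p\int_0^1E\{h(bX_2v^{1/p})\}\,dv.\tag{5}$$

Let $\phi(a)=E\{h(aX_2)\}=\frac{2a}{\pi(1+a^2)}$. Adding the contribution of source 2 yields

$$E\{ICI_t^{(2)}\}=\frac1p\int_0^1\big[\phi(bv^{1/p})+\phi(b^{-1}v^{1/p})\big]\,dv.\tag{6}$$

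The integrand is bounded and tends to $2\phi(\sqrt{k_2/k_1})$. Hence $3^tE\{ICI_t^{(2)}\}$ tends to $g_2=\frac2\pi\frac{\sqrt{k_1k_2}}{k_1+k_2}$. The rate $1/3$ comes from the factor $1/p$ in the change of variable.

## 3 Average Behavior for General $m$-Source Mixtures

For more sources, $bX_2$ is replaced by a maximum over the competing coordinates. Define

$$M_{i,t}=\max_{j\ne i}\,(k_j/k_i)^{1/2-1/p}X_j,\qquad M_i=\max_{j\ne i}\,(k_j/k_i)^{1/2}X_j,\qquad K=\max_{i,j}\,k_j/k_i.$$

**Theorem 1:** *Let $m\ge2$, let $\kappa_1,\dots,\kappa_m$ be nonzero and of any signs, and let $\mathbf c_t$ follow (1) with $\mathbf c_0$ uniform on the unit sphere. For every $t\ge0$,*

$$E\{ICI_t^{(m)}\}=g_m(\kappa_1,\dots,\kappa_m)\Big(\frac13\Big)^t+R(t,\kappa_1,\dots,\kappa_m),\tag{7}$$

*where*

$$g_m=\frac12\sum_{i=1}^mE\{h(M_i)\}\in(0,\infty),\qquad |R|\le\frac m4\,(1+\ln K)\Big(\frac19\Big)^t.\tag{8}$$

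*If some but not all kurtoses vanish, the same holds for $t\ge1$ with those sources omitted from (8), except that $g_m=R=0$ when only one source remains.*

The proof, given in the Appendix, rests on the identity

$$E\{ICI_t^{(m)}\}=\frac1p\sum_{i=1}^mE\int_0^1h\big(M_{i,t}\,v^{1/p}\big)\,dv.\tag{9}$$

Theorem 1 contains [5, Theorem 1]. When at least two kurtoses are nonzero, it shows that the ratio of successive average ICIs is $\frac13+O(3^{-t})$.

The constant $g_m$ can be evaluated further, although the proof does not need this. Let $F_j(s)=\operatorname{erf}(s/\sqrt{2k_j})$ be the distribution function of $\sqrt{k_j}X_j$, and let $f_j=F_j'$. Then $\sqrt{k_i}M_i$ has density $\sum_{j\ne i}f_j\prod_{l\ne i,j}F_l$, and $h(s/\sqrt{k_i})=sf_i(s)$. With $A_{ij}=k_i^{-1}+k_j^{-1}$, the constant in (8) becomes

$$g_m=\frac2\pi\sum_{i<j}\frac{\sqrt{k_ik_j}}{k_i+k_j}\int_0^\infty A_{ij}\,s\,e^{-A_{ij}s^2/2}\prod_{l\ne i,j}F_l(s)\,ds.\tag{10}$$

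For $m=3$, integration by parts turns the integral into $\int_0^\infty e^{-A_{ij}s^2/2}f_l(s)\,ds=(1+A_{ij}k_l)^{-1/2}$. This recovers [5, Eq. (15)]:

$$g_3=\frac{2}{\pi\sqrt{k_1k_2+k_1k_3+k_2k_3}}\sum_{i<j}\frac{k_ik_j}{k_i+k_j}.\tag{11}$$

For $m=4$, the same integration by parts and the formula $P(X_2<aX_1)=\frac2\pi\arctan a$ give

$$g_4=\frac4{\pi^2}\sum\frac{\sqrt{k_ik_j}}{k_i+k_j}\,\frac{\arctan\big((k_nB_{ijl})^{-1/2}\big)}{\sqrt{k_lB_{ijl}}},\qquad B_{ijl}=k_i^{-1}+k_j^{-1}+k_l^{-1}.\tag{12}$$

Here the sum runs over the twelve permutations $(i,j,l,n)$ of $(1,2,3,4)$ with $i<j$.

## 4 The Average ICI for Other Initial Distributions

The method also applies to nonuniform initial directions. Other priors were considered for two sources in [3], and part (b) below is [5, Theorem 2].

**Theorem 2:** *Let $\mathbf c_t$ follow (1), with $m\ge2$ and nonzero kurtoses.*

*(a) If $\mathbf c_0$ has a continuous density $w$ relative to the uniform distribution on the sphere, then $3^tE\{ICI_t^{(m)}\}$ has a finite limit. The limit is positive if $w$ is everywhere positive.*

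*(b) If the kurtoses are equal and $\mathbf c_0$ is the direction of a uniform point of $[0,1]^m$, then*

$$E\{ICI_t^{(m)}\}=\frac{m-1}{2\cdot3^t+1}.\tag{13}$$

*Proof:* (a) The ICI does not depend on the signs of the initial coordinates, so we may average $w$ over sign changes. Extend it by $w(\mathbf x)=w(\mathbf x/\|\mathbf x\|)$. The required average is then the Gaussian expectation of $w(X_1,\dots,X_m)\,ICI_t^{(m)}$. The substitution in (16) below shows that $p$ times this expectation equals

$$\sum_{i=1}^mE\int_0^1h(\xi_i)\,w(X_1,\dots,X_{i-1},\xi_i,X_{i+1},\dots,X_m)\,dv,\qquad \xi_i=M_{i,t}v^{1/p}.$$

Since $\xi_i\to M_i>0$ and both $h$ and $w$ are bounded and continuous, bounded convergence proves both claims.

(b) The derivation of (9) applies to independent $X_i$ with any common density $f$ on $(0,\infty)$, with $h(x)=xf(x)$. Here $h(x)=x$ on $(0,1]$, and $M_{i,t}=\max_{j\ne i}X_j\le1$ has mean $(m-1)/m$. So (9) equals $\frac{m-1}{p}\int_0^1v^{1/p}\,dv=\frac{m-1}{p+1}$. ∎

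## 5 Numerical Checks

For two sources of equal kurtosis, (6) can be evaluated exactly:

$$E\{ICI_t^{(2)}\}=\frac4\pi\int_0^1\frac{u^p}{1+u^2}\,du=\frac4\pi\sum_{r=0}^{3^t-1}\frac{(-1)^r}{2r+1}-1.$$

The table compares these values with Theorem 1, where $g_2=1/\pi$ and $K=1$.

| $t$ | Average ICI | $g_2\,3^{-t}$ | Absolute error | Bound (8) |
|---|---|---|---|---|
| 0 | 0.27324 | 0.31831 | 0.04507 | 0.50000 |
| 1 | 0.10347 | 0.10610 | 0.00263 | 0.05556 |
| 2 | 0.03526 | 0.03537 | 0.00011 | 0.00617 |

Equation (11) gives $g_3(2,6/5,3)=131\sqrt3/(140\pi)$, and (12) gives $g_4=4/(\pi\sqrt3)$ for equal kurtoses. These are the two constants tested by simulation in [5].

## 6 Conclusions

For the noiseless, infinite-data iteration (1) with a uniform initial direction, the asymptotic (1/3)rd Rule reduces to a change of variable in a single integral. The calculation is the same for every number of sources, and it gives an explicit remainder bound of order $9^{-t}$.

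## Appendix: Proof of Theorem 1

Suppose first that all kurtoses are nonzero. The direction of a standard Gaussian vector is uniform, so we may take $|c_{i,0}|\propto X_i$, where $\propto$ hides a positive factor that is the same for all $i$. By (1), $k_ic_{i,t+1}^2\propto(k_ic_{i,t}^2)^3$. Hence $k_ic_{i,t}^2\propto(k_iX_i^2)^{p/2}$, which gives

$$\frac{c_{i,t}^2}{\max_{j\ne i}c_{j,t}^2}=\Big(\frac{X_i}{M_{i,t}}\Big)^p.\tag{14}$$

Ties have probability zero. The ratio (14) exceeds 1 for the largest $c_{i,t}^2$. For every other index it is less than 1, and the denominator on the left is the overall maximum. Therefore, almost surely,

$$ICI_t^{(m)}=\sum_{i=1}^m\Big(\frac{X_i}{M_{i,t}}\Big)^p\,\mathbf 1\{X_i<M_{i,t}\}.\tag{15}$$

Now $X_i$ is independent of $M_{i,t}$. Given $M_{i,t}=M$, the $i$th term has mean

$$\int_0^M\Big(\frac xM\Big)^pf(x)\,dx=\frac1p\int_0^1h\big(Mv^{1/p}\big)\,dv,\tag{16}$$

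by the substitution $v=(x/M)^p$, for which $v\,dx=x\,dv/p$. This proves (9).

As $t\to\infty$, we have $M_{i,t}v^{1/p}\to M_i$ for every $v\in(0,1]$. The function $h$ is positive, bounded and continuous, so bounded convergence in (9) gives

$$3^tE\{ICI_t^{(m)}\}\longrightarrow\frac12\sum_{i=1}^mE\{h(M_i)\}=g_m\in(0,\infty).$$

This is (7) with $R=o(3^{-t})$, the assertion of [5, Theorem 1].

*The remainder bound.* Since $x^re^{-x^2/2}\le(r/e)^{r/2}$ for $r=1,3$,

$$|xh'(x)|=\sqrt{2/\pi}\,|x-x^3|\,e^{-x^2/2}\le\sqrt{2/\pi}\,(3/e)^{3/2}<1.$$

Thus $|h(x)-h(y)|\le|\ln(x/y)|$ for $x,y>0$. Also $K^{-1/p}\le M_{i,t}/M_i\le K^{1/p}$. Subtracting $g_m3^{-t}=\frac1p\sum_iE\{h(M_i)\}$ from (9), we obtain

$$|R|\le\frac mp\int_0^1\frac{\ln K+\ln(1/v)}{p}\,dv=\frac{m(1+\ln K)}{4\cdot9^t}.$$

*Zero kurtoses.* If $\kappa_i=0$, then $c_{i,t}=0$ for $t\ge1$, and coordinate $i$ has no effect on the others in (1). The remaining coordinates of $\mathbf c_0$ have a uniform direction in their own space, and (1) is invariant under positive scaling. The case already proved therefore applies to them. If only one remains, then $ICI_t^{(m)}=0$ almost surely for $t\ge1$. ∎

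## References

1. A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, no. 7, pp. 1483–1492, 1997.
2. S.C. Douglas, "On the convergence behavior of the FastICA algorithm," *Proc. Fourth Symp. Indep. Compon. Anal. Blind Signal Separation*, pp. 409–414, 2003.
3. S.C. Douglas, "A statistical convergence analysis of the FastICA algorithm for two-source mixtures," *Proc. 39th Asilomar Conf. Signals, Syst., Comput.*, 2005.
4. S.C. Douglas, "Relationships between the FastICA algorithm and the Rayleigh Quotient Iteration," *Proc. 6th Int. Conf. Indep. Compon. Anal. Blind Source Separation*, 2006.
5. S.C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," *Proc. 6th Int. Conf. Indep. Compon. Anal. Blind Source Separation*, 2006.
6. S. Asmussen and D.P. Kroese, "Improved algorithms for rare event simulation with heavy tails," *Advances in Applied Probability*, vol. 38, no. 2, pp. 545–558, 2006.
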